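# A Sharp Threshold for the Block Lewis-weight Central Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Wright minimize a linear function over a product of $m$ constant-dimensional convex sets, subject to $d$ equations, in $\widetilde O(\sqrt d)$ iterations. Their method follows a central path weighted by block $\ell_p$ Lewis weights with $p=1-o(1)$, and assumes that every block has a barrier with parameter $\nu=1$. We determine how far this assumption can be relaxed. For $p\in(0,1]$, the threshold is $\nu=2/p-1$.

Below the threshold, the path is unique and has polynomial speed. For all fixed $p$ and $\nu$ above it, we construct barriers on a planar ellipse, and instances with $m=O(d)$ and constant-size data, on which every polygonal curve in a small constant neighborhood of the path needs $2^{\Omega(d)}$ segments to reduce the path parameter by a factor of four. Finding one point of that neighborhood at a given path parameter is PPAD-hard. In particular, the Zhang–Wright method extends to no fixed $\nu>1$.

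For $p=1$ and any fixed constant-factor error in the weights, we prove both bounds for the standard logarithmic barrier on cubes of large constant dimension, over a larger constant range of the path parameter. These are lower bounds for the path, not for the optimization problem.

## 1 Introduction

High-accuracy algorithms for empirical risk minimization work with the program

$$\min_{x\in K_1\times\cdots\times K_m,\ \mathbf A^\top x=b}c^\top x, \tag{1}$$

where $\mathbf A\in\mathbb R^{n\times d}$ and each compact convex set $K_i$ has a $\nu$-self-concordant barrier $\phi_i$. For linear programs, Lee and Sidford [LS19] obtained $\widetilde O(\sqrt d)$ iterations by giving each barrier a weight that depends on the current point. Liu et al. [LPT+25], who allow any constant $\nu$, asked whether this approach extends to (1).

Zhang and Wright [ZW26] give such an extension, with running time $\widetilde O(nd+d^{2.5})$, when $\nu=1$. This covers intervals and ellipsoids, but every polygon requires $\nu\ge2$ [NN94, Proposition 2.3.6]. In classical path following, passing from $\nu=1$ to $\nu=2$ costs a factor $\sqrt2$, so the restriction may look like a normalization.

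*Can the block Lewis-weight central path still be followed efficiently when the barrier parameter is a constant larger than one?*

### 1.1 Our Results

The answer is negative for $p$ close to $1$, and we locate the threshold for every $p$. Throughout, $\mathbf A$ has full column rank, $m\ge d$, and (1) is strictly feasible. Put $\alpha=2/p-1\ge1$ and $v=d/m$. For weights $w>0$, define

$$\mathbf G_i=w_i^{-\alpha}\mathbf A_i^\top\nabla^2\phi_i(x_i)^{-1}\mathbf A_i,\qquad \sigma_i(x,w)=\operatorname{tr}\Big(\mathbf G_i\big(\textstyle\sum_j\mathbf G_j\big)^{-1}\Big).$$

The regularized block Lewis weights are the solution of $w=\sigma(x,w)+v\mathbf 1$.

**Definition 1.** A strictly feasible $x$ and a number $\rho>0$ satisfy $(x,\rho)\in\mathcal N_p(\epsilon,\gamma)$ if there are $y\in\mathbb R^d$ and $w>0$ such that, for all $i$,

$$\Big\|\frac{c_i/\rho-\mathbf A_iy}{w_i}+\nabla\phi_i(x_i)\Big\|_{\nabla^2\phi_i(x_i)^{-1}}\le\epsilon, \tag{C}$$

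$$\Big|\log\frac{w_i}{\sigma_i(x,w)+v}\Big|\le\gamma. \tag{W}$$

A *center* is a solution with $\epsilon=\gamma=0$. A *polygonal curve* is a continuous curve of pairs $(x,\rho)$ along which $x$ is piecewise linear. Its segments may have any length, and $\rho$ need not be monotone.

Centers exist for every $\rho$, by Brouwer's theorem applied to the weights.

**Theorem 2 (Main result).** *Fix $p\in(0,1]$ and $\nu>2/p-1$. There are $\epsilon>0$, a planar ellipse, and a finite list of polynomial-time computable $\nu$-self-concordant barriers for it with the following properties. Among instances that use these blocks, have $m=O(d)$, and have rational data with $O(1)$ bits per entry:*

*(a) For infinitely many $d$, there is an instance on which every polygonal curve in $\mathcal N_p(\epsilon,\epsilon)$ from $\rho=2$ to $\rho=1/2$ has $2^{\Omega(d)}$ segments.*

*(b) It is PPAD-hard to find $x$ with $(x,1)\in\mathcal N_p(\epsilon,\epsilon)$.*

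Corollary 14 applies this to the smoothed, approximately feasible iterates of [ZW26]. The next theorem shows that the threshold cannot be lowered.

**Theorem 3 (Below the threshold).** *Suppose $\chi:=\sqrt{\nu/\alpha}<1$. Every instance has exactly one center $x(\rho)$ for each $\rho$, and*

$$\max_i\Big\|\frac{\mathrm dx_i}{\mathrm d\log\rho}\Big\|_{\nabla^2\phi_i(x_i)}\le S=O_\alpha\Big(\frac{\sqrt d\,(m/d)^{(1-1/\alpha)/2}}{(1-\chi)^2}\Big).$$

*For $0<\epsilon\le1$, the set $\mathcal N_p(\epsilon,\epsilon)$ contains a polygonal curve from $\rho$ to $\rho/2$ with $O(S/\epsilon)$ segments.*

For constant $\nu$, taking $\alpha=\nu(1+1/\log m)$ gives $S=\widetilde O\big(\sqrt{d^{1/\nu}m^{1-1/\nu}}\big)$. This is $\widetilde O(\sqrt d)$ at $\nu=1$ and $\widetilde O((md)^{1/4})$ at $\nu=2$.

The barriers in Theorem 2 are built for the purpose, and $\epsilon$ is small. Neither feature is needed when the blocks are larger.

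**Theorem 4 (Standard barriers, coarse weights).** *Fix an integer $Q\ge2$. Both conclusions of Theorem 2 hold for $\mathcal N_1(1/4,\log Q)$, with blocks that are cubes of dimension $O(Q^{10})$ carrying the standard logarithmic barrier. In (a), $\rho$ runs from $32Q$ to $1/(32Q)$.*

Finally, we consider other choices of scalar weights. For $d=1$, a *weight rule* is any map $W:\mathbb R_{>0}^m\to\mathbb R_{>0}^m$, applied to the numbers $q_i=\mathbf A_i^\top\nabla^2\phi_i(x_i)^{-1}\mathbf A_i$, that overestimates the leverage scores of the Newton system:

$$W_i\ge\frac{q_i/W_i}{\sum_jq_j/W_j}.$$

Its centers are the feasible solutions of (C) with $\epsilon=0$ and $w=W(q)$. A Lee–Sidford analysis with $\widetilde O(\sqrt d)$ iterations calls for total weight $\widetilde O(1)$ here.

**Theorem 5 (Arbitrary weight rules).** *Fix $\nu>1$ and $0\le\beta<1-1/\sqrt\nu$. Let $m$ be large, and let $W$ be a weight rule with $\sum_iW_i\le m^\beta$ everywhere. There is an instance with $d=1$, planar blocks and $\nu$-self-concordant barriers, and there are $\rho_+>\rho_-$, such that no continuous curve of exact centers runs from $\rho_+$ to $\rho_-$ with $\rho$ nonincreasing.*

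**Scope.** The unweighted central path crosses the ranges in Theorems 2 and 4 in $O(\sqrt d)$ steps, so the difficulty comes entirely from the reweighting. Theorem 3 is a geometric statement, and we do not claim that its exponent is optimal. We leave the case $\nu=2/p-1$ open.

### 1.2 Related Work

**Lewis-weight methods.** Block Lewis weights were developed for sparsification [JLLS23, MO25]. The closest work to ours is [ZW26]. Lemma 8 is a form of their inequality (37), and Theorem 3 tracks $\nu$ through it. Song and Zhang [SZ26] construct a barrier with parameter $\widetilde O(d)$ for spectrahedra using matrix-valued weights. Our lower bounds concern one scalar weight per block and do not apply to their barrier.

**Long central paths.** Paths with exponentially many turns are known for programs with exponentially many redundant constraints [DNT08] or with coefficients of exponential bit length [ABGJ18, AGV22]. We count segments as those two papers do. All these examples obey the classical iteration bound, which is polynomial in the input length. Ours violate it exponentially.

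**Fixed points.** Weights that depend on the optimum they produce resemble the welfare weights of equilibrium theory [Neg60]. We reduce from Pure-Circuit [DFHM22], using gates similar to those of threshold games [PP21]. Iterating a tent map is a standard way to create oscillation, and Lemma 12 is a small-gain argument in the sense of control theory [Zam66].

## 2 Overview

**The feedback loop.** A relative change $\eta$ in the weights moves $x$ by at most $\sqrt\nu\|\eta\|$ in the weighted local norm. A move $\xi$ changes the Lewis weights by at most $\|\xi\|/\sqrt\alpha$. The loop has gain at most $\sqrt{\nu/\alpha}$, which leads to Theorem 3 in Section 4.

**Making both estimates tight.** In Section 5 we build a constant-size instance, called a cell, whose blocks form a ladder. Each block has two rows, and its third derivative strengthens one row while weakening the other. When $\nu>\alpha$, a signal grows as it climbs the ladder. One extra constraint returns the signal to the bottom and makes the linearized equations singular.

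**From a singularity to a circuit.** Near the singularity, a tiny change to one barrier has a large effect. We use it to make the cell a switch that outputs the sign of a weak input. Coupling two cells with strength $\kappa$ has a forward effect of order $\kappa$ and a backward effect of order $\kappa^2$. Cells can therefore be wired into arbitrary threshold circuits.

Section 6 builds the same circuits directly from cubes. Section 7 treats general weight rules.

## 3 Preliminaries

### 3.1 Notations and Basic Facts

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_x$ and $\|\cdot\|_x^*$ for the local norm and its dual, and $\|\xi\|_w^2=\sum_iw_i|\xi_i|^2$. The norm of a symmetric trilinear form is $\max_{|h|=1}|T[h,h,h]|$.

A $C^3$ barrier is $\nu$-self-concordant if $|\nabla^3\phi(x)[h,h,h]|\le2\|h\|_x^3$ and $\|\nabla\phi(x)\|_x^*\le\sqrt\nu$. We use the following facts [Nes18, Chapter 5].

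- **(S1)** If $r=\|x'-x\|_x<1$, then $x'$ is interior, the two Hessians agree within factors $(1-r)^{\pm2}$, and $\|\nabla\phi(x')-\nabla\phi(x)\|_x^*\le r/(1-r)$.
- **(S2)** $\langle\nabla\phi(x),x'-x\rangle\le\nu$ for every $x'$ in the domain.
- **(S3)** If $\|\nabla\phi(x)-\pi\|_x^*\le1/4$, then $\pi=\nabla\phi(\tilde x)$ for some $\tilde x$ with $\|x-\tilde x\|_{\tilde x}\le1/2$.

**Lemma 6.**

1. *If every $\mathbf G_i$ changes by a factor within $e^{\pm\eta}$ in the Loewner order, then every $\sigma_i$ changes by a factor within $e^{\pm2\eta}$.*
2. *The Lewis weights at $x$ are unique, and every $w$ satisfying (W) is within a factor $e^{\pm\gamma}$ of them.*
3. *Suppose (C) and (W) hold with $\epsilon\le1$. If each $x_i$ moves by at most $\eta\le1/4$ in local norm and $\log\rho$ moves by at most $\eta$, then they still hold with tolerances $O(\epsilon+\eta)$ and $\gamma+O(\eta)$.*

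*Proof.* Point 1 follows from the definition. As in [CP15], the map $w_i\mapsto(w_i^\alpha(\sigma_i+v))^{1/(1+\alpha)}$ contracts $\|\log w-\log w'\|_\infty$ by the factor $\alpha/(1+\alpha)$. It moves a solution of (W) by at most $\gamma/(1+\alpha)$, which gives Point 2. For Point 3, multiply $y$ and $w$ by $\rho/\rho'$, where $\rho'$ is the new parameter, and use (S1) and Point 1. □

### 3.2 Threshold Circuits

A *circuit* has a real signal $X_i$ at each node. The node is *high* if $X_i\ge1$ and *low* if $X_i\le-1$. There is at most one *source*, which has no inputs. Every other node is a gate of one of two kinds.

- $\mathrm{NOT}_\theta(j)$, with $\theta=\pm\frac12$, is low if $X_j\ge\theta+\frac14$ and high if $X_j\le\theta-\frac14$.
- $\mathrm{NOR}(j,k)$ is low if some input is high, and high if both inputs are low.

Cycles are allowed. No node is its own input, and each node feeds at most two gates.

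**Lemma 7.** *Fix a neighborhood $\mathcal N$ and $\Lambda>1$. Suppose that every $N$-node circuit can be converted in polynomial time to an instance with $d=\Theta(N)$, in which each signal is a fixed continuous increasing function of one coordinate of $x$. Suppose that all gates are satisfied on $\mathcal N$ for $\rho\in[1/\Lambda,\Lambda]$, and that the source is high at one end of this range and low at the other.*

*Then, for infinitely many $d$, some instance requires $2^{\Omega(d)}$ segments to cross this range in $\mathcal N$. Moreover, finding $x$ with $(x,1)\in\mathcal N$ is PPAD-hard.*

*Proof.* Consider the four-gate circuit

$$\mathrm{NOR}\big(\mathrm{NOT}_{-1/2}(j),\ \mathrm{NOT}_{1/2}(\mathrm{NOT}_{1/2}(j))\big).$$

It is low when $j$ is high or low, and it is high when $X_j=0$. Along a continuous curve, each alternation of $j$ between high and low therefore causes two alternations of the output. Chain $k$ copies after the source. The last output alternates $2^k$ times. It is monotone on each segment, so there are at least $2^k$ segments.

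Pure-Circuit asks for values in $\{0,1,\bot\}$ at the nodes of a circuit with cycles. NOT must negate a Boolean input. NOR must output $0$ if some input is $1$, and $1$ if both are $0$. PURIFY has two outputs, at least one of which is Boolean, and both must copy a Boolean input. The problem is PPAD-complete even if each node is the input of exactly one gate [DFHM22, Corollary 2.3].

Read high as $1$, low as $0$, and other signals as $\bot$. Our gates implement NOT and NOR. The pair $\mathrm{NOT}_{1/2}(\mathrm{NOT}_{\mp1/2}(j))$ implements PURIFY: both outputs copy a Boolean input, the first is high if $X_j\ge0$, and the second is low if $X_j\le0$. □

## 4 Below the Threshold

Consider an infinitesimal change of $(x,w)$, and define

$$\mathbf C_i=\nabla^2\phi_i^{-1/2},\quad \xi_i=\mathbf C_i^{-1}\dot x_i,\quad \eta_i=\dot w_i/w_i,\quad \mathbf E_i=-\mathbf C_i\nabla^3\phi_i[\dot x_i]\mathbf C_i.$$

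Self-concordance gives $\|\mathbf E_i\|_{\rm op}\le2|\xi_i|$. Let $\mathbf P$ project onto the column space of $\mathbf W^{-\alpha/2}\mathbf C\mathbf A$. Put $\mathbf Y=\operatorname{diag}(\eta_i\mathbf I)$ and $\mathbf D=\mathbf E-\alpha\mathbf Y$. Differentiating the definition of $\sigma$ gives

$$\dot\sigma_i=\operatorname{tr}(\mathbf D_i\mathbf P_{ii})-\operatorname{tr}\big((\mathbf{PDP})_{ii}\big). \tag{2}$$

**Lemma 8.** *At a center, $\sum_i\eta_i\dot\sigma_i\le\|\mathbf{EP}\|_F^2/(4\alpha)\le\|\xi\|_w^2/\alpha$.*

*Proof.* Put $\mathbf Z=(\mathbf I-\mathbf P)\mathbf{YP}$. By (2), the sum equals $\langle\mathbf Z,\mathbf{EP}\rangle-\alpha\|\mathbf Z\|_F^2$, which is at most $\|\mathbf{EP}\|_F^2/(4\alpha)$. Also $\|\mathbf{EP}\|_F^2\le4\sum_i\sigma_i|\xi_i|^2$ and $\sigma_i\le w_i$. □

*Proof of Theorem 3.* For given $\rho$ and $w$, let $x$ minimize $c^\top x+\rho\sum_iw_i\phi_i(x_i)$ subject to $\mathbf A^\top x=b$. Put $g_i=\mathbf C_i\nabla\phi_i$ and $\zeta=\dot\rho/\rho$. The differentiated optimality conditions say that

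$$\pi_i:=\xi_i+(\eta_i+\zeta)g_i$$

defines a vector in the range of $\mathbf W^{-1}\mathbf{CA}$, and that $\xi$ is $w$-orthogonal to this range. Hence

$$\|\xi\|_w,\ \|\pi\|_w\le\max_i|g_i|\cdot\|\eta+\zeta\mathbf 1\|_w. \tag{3}$$

**Uniqueness.** Fix $\rho$. The centers are the zeros of the map $\log w\mapsto\log w-\log(\sigma+v\mathbf 1)$. This map is a bounded perturbation of the identity, so it has degree one. By Lemma 8 and (3), its Jacobian $\mathbf J$ at a zero satisfies

$$\eta^\top\mathbf{WJ}\eta\ge\big(1-\max_i|g_i|^2/\alpha\big)\|\eta\|_w^2 .$$

So $\det\mathbf J>0$ at every zero, and there is exactly one. This argument needs only the pointwise inequality $|g_i|^2<\alpha$. The center is $C^1$ in $\rho$ by the implicit function theorem.

**Speed.** Along the path, take $\zeta=1$. Since $\dot\sigma_i=w_i\eta_i$, Lemma 8 and (3) give $\|\eta\|_w\le\chi\|\eta+\mathbf 1\|_w$. As $\sum_iw_i=2d$, the $w$-norms of $\eta$, $\xi$ and $\pi$ are all $O_\alpha(B)$, where $B=\sqrt d/(1-\chi)$.

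Let $\lambda_i$ be the operator norm of the $i$-th diagonal block of the projection onto the column space of $\mathbf W^{-1/2}\mathbf{CA}$. Then $|\pi_i|^2\le(\lambda_i/w_i)\|\pi\|_w^2$. All weights are at least $v$, so $\lambda_i\le(w_i/v)^{\alpha-1}\sigma_i$. Therefore

$$\lambda_i/w_i\le\min\{1/w_i,\ (w_i/v)^{\alpha-1}\}\le v^{-(1-1/\alpha)}.$$

Next, (2) gives $(w_i+\alpha\sigma_i)|\eta_i|\le\sigma_i(2|\xi_i|+\|\mathbf{DP}\|_F)$. Thus $|\eta_i|\le2|\xi_i|/(1+\alpha)+O_\alpha(B)$. Since $2\sqrt\nu/(1+\alpha)\le\chi$,

$$|\xi_i|\le\sqrt\nu(|\eta_i|+1)+|\pi_i|\le\chi|\xi_i|+O_\alpha\big(Bv^{-(1-1/\alpha)/2}\big).$$

This is the speed bound. For the polygonal curve, join centers whose values of $\log\rho$ differ by a small multiple of $\epsilon/S$, and apply Point 3 of Lemma 6. □

## 5 Above the Threshold

We now assume $\nu>\alpha$. No constant in this section depends on the size of the circuit.

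### 5.1 The Barriers

Choose rationals $g>0$ and $\lambda$ with $\alpha<g^2<\lambda<\nu$. For $x=(t,u)$, let

$$\phi_0(t,u)=-\lambda\log\Big(1+\frac{gt}{\lambda}-\frac{(1-g^2/\lambda)t^2+u^2}{2\lambda}\Big).$$

Its domain is an ellipse, and $\phi_0/\lambda$ is the standard barrier for that ellipse. The dual local norm of $\nabla(\phi_0/\lambda)$ is strictly less than $1$ everywhere. Also $\nabla\phi_0(0)=-ge_1$ and $\nabla^2\phi_0(0)=\mathbf I$.

We modify $\phi_0$ with four bumps. Fix an odd, compactly supported function $H$ that equals $t^3/6$ on $[-1,1]$ and whose second derivative $h$ satisfies $h(t)<t$ for $t>1$. To obtain it, start with an odd, compactly supported $h$ with these properties. Then add a low, wide, distant correction so that $\int_0^\infty h=\int_0^\infty th=0$, and integrate twice.

Let $J$ be an even cutoff equal to $1$ on $[-1,1]$. We take $H$ and $J$ to be $C^7$ piecewise polynomials with rational coefficients. Define

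$$\psi_1=H(t)J(u),\qquad \psi_2=\tfrac12h(t)u^2J(u),$$

$$\tilde\psi_1=\tfrac12t^2u\,J(t/2)J(u),\qquad \tilde\psi_2=\tfrac16u^3J(t/2)J(u).$$

Write $\partial_1=\partial_t$ and $\partial_2=\partial_u$. For $a,a'\in\{1,2\}$ and $|u|\le1$,

$$\partial_{a'}^2\psi_a=\mathbb 1[a=a']\,h(t)+O(u^2),\qquad \partial_{a'}^2\tilde\psi_a=\begin{cases}\mathbb 1[a=a']\,u&\text{if }|t|\le2,\\ O(|u|)&\text{always.}\end{cases} \tag{4}$$

Let $C_0\ge1$ bound the third derivatives of the four bumps. In particular, $|h(t)|\le C_0|t|$.

For a linear combination $\psi$ of bumps, put $\psi^\delta(x)=\delta^3\psi(x/\delta)$. A barrier is *admissible* if it is $\phi_0$ plus finitely many such terms and it satisfies both $\nu$-self-concordance inequalities strictly at every point. It has the same gradient and Hessian at $0$ as $\phi_0$, which is itself admissible.

**Lemma 9.** *If $\phi$ is admissible and $\|\nabla^3\phi(0)\|+\sup\|\nabla^3\psi\|<2$, then $\phi+\psi^\delta$ is admissible for all small $\delta$.*

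*Proof.* The barrier changes only on a disc of radius $O(\delta)$. There the Hessian is $\mathbf I+O(\delta)$, the squared gradient norm is $g^2+O(\delta)$, and the norm of the third derivative is bounded away from $2$. □

If $\phi$ is even in $u$, then $\nabla^3\phi(0)[x,x,x]=T_1t^3+3T_2tu^2$. We call $(T_1,T_2)$ its *jet*, and measure a jet by the norm of this cubic. The jet $(T,-T)$ has norm $|T|$. Adding $\mu\psi_a^\delta$ increases $T_a$ by $\mu$.

Two jets of norm less than $2$ are joined by a fine staircase along the segment between them, with one entry changing at each step. Applying Lemma 9 at every step shows that each jet of norm less than $2$ belongs to an even admissible barrier.

### 5.2 The Cell

As $s$ increases to $1/\sqrt\alpha$, the ratio $(1+\alpha s^2)/(2s)$ tends to $\sqrt\alpha<g$. So we can choose a rational $s\in(0,1)$, a number $\omega=1+1/j$ with $j\in\mathbb N$, and $L\in(0,g)$ such that

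$$\omega+\alpha s^2<2Ls<\omega+\alpha. \tag{5}$$

Put $f=(1+s)/2$, $\bar f=1-f$ and $q=f/\bar f>1$.

Let $r$ be a large even integer. Choose positive integers $n_0=n_r=1$ and $n_1,\dots,n_{r-1}$ with $n_k=q^2n_{k+1}$ for $1\le k\le r-2$. For $1\le\ell\le r$, put $W_\ell=\bar fn_{\ell-1}+fn_\ell$. Choose an integer $M$ such that each $M_\ell=MW_\ell$ is a multiple of $2n_{\ell-1}n_\ell$.

The matrix of the cell is defined as follows.

- The columns form *layers* $0,\dots,r-1$, with $n_k$ columns in layer $k$. Layer $r$ means layer $0$.
- The blocks form *levels* $1,\dots,r$, with $M_\ell$ blocks in level $\ell$. Each row has one nonzero entry.
- A block of level $\ell$ has a *lower* row with entry $\pm\sqrt{\bar fn_{\ell-1}/M_\ell}$ in layer $\ell-1$, and an *upper* row with entry $\pm\sqrt{fn_\ell/M_\ell}$ in layer $\ell$. These rows are spread evenly over the columns of their layer.
- The row in an even layer belongs to the coordinate $t$, and the other row to $u$. We speak of $t$-columns and $u$-columns accordingly.
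- All signs in layer $0$ are positive. In every other column, each level uses both signs equally often.

The columns are orthonormal, and the squared entries of each block sum to $1/M$. Add padding blocks, with barrier $\phi_0$ and $\mathbf A_i=0$, $c_i=0$, until $v=(\omega-1)/M$. They interact with nothing, and we omit them from now on.

Put $\bar w=\omega/M$, $c_i=g\bar we_1$ and $b=0$. For any admissible barriers, $(x,y,w)=(0,0,\bar w\mathbf 1)$ is a center at $\rho=1$.

Suppose the barriers are even, with jets $(T_{i1},T_{i2})$. Let $\sigma_{ia}$ be the squared entry of row $(i,a)$, and let $k(i,a)$ be its column. By (2), the linearized equations in $x$, $y$, $z=\log(w/\bar w)$ and $\zeta=\log\rho$ are

$$\mathbf A^\top x=\beta,\qquad \bar w\big(x_i-g(z_i+\zeta)e_1\big)=\mathbf A_iy, \tag{6}$$

$$\bar wz_i=\sum_{a=1}^2\sigma_{ia}\big(D_{ia}-\bar D_{k(i,a)}\big), \tag{7}$$

where

$$D_{ia}=-\alpha z_i-T_{ia}t_i-\Delta_{ia},\qquad \bar D_k=\sum_{k(j,a)=k}\sigma_{ja}D_{ja}.$$

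We regard $\zeta$, $\beta$ and $\Delta$ as inputs. The vector $\beta$ is supported on $u$-columns, and $\Delta_{ia}$ is an additional diagonal Hessian entry.

The system splits into two parts. The $u$-part has the solution $u_i=A_{i2}\beta_{k(i,2)}$ and $y_k=\bar w\beta_k$, where $A_{i2}$ is the entry of row $(i,2)$. The remaining variables depend only on $\Delta$ and $\zeta$.

**Lemma 10 (Singular jets).** *For all large even $r$, there are jets of norm less than $2$ for which (6)–(7) has a nonzero solution with zero inputs.*

*Proof.* We seek a solution that is constant on each level, with $u=0$ and with $y=0$ outside layer $0$. By the choice of signs, (6) is solved by $t_\ell=gz_\ell$ for $1<\ell<r$ and

$$t_1=g\Big(fz_1-\sqrt{f\bar fW_r/W_1}\,z_r\Big),\qquad t_r=g\Big(\bar fz_r-\sqrt{f\bar fW_1/W_r}\,z_1\Big). \tag{8}$$

Write $D_\ell^+$ and $D_\ell^-$ for the values of $D$ on the upper and lower rows. Multiplying (7) by $M_\ell$ gives, with cyclic indices,

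$$\omega W_\ell z_\ell=F_\ell-F_{\ell-1},\qquad F_k=f\bar fn_k\big(D_k^+-D_{k+1}^-\big). \tag{9}$$

We choose the jets as follows.

- On levels $1<\ell<r$, the upper row has $T=2L/g$ and the lower row has $T=-2L/g$. The norm is $2L/g<2$, and $D_\ell^\pm=-(\alpha\pm2L)z_\ell$.
- On level $r$, the jet is zero.
- On level $1$, the jet is $(0,T_*)$, with $T_*$ still to be chosen. Thus $D_1^-=-\alpha z_1$ and $D_1^+=-\alpha z_1-T_*t_1$.

Treat $D_1^+$ as a free unknown. Then (9) consists of $r$ homogeneous equations in $r+1$ unknowns, so it has a nonzero solution. We estimate this solution as $r\to\infty$, with constants independent of $r$.

Put $Z_\ell=q^{r-\ell}z_\ell$. For $3\le\ell\le r-2$ we have $W_\ell=qn_\ell$, and (9) becomes

$$B_+Z_{\ell-1}-B_0Z_\ell+B_-Z_{\ell+1}=0,$$

where $B_\pm=f\bar f(\alpha\pm2L)$ and $B_0=\omega+\alpha(1+s^2)/2-2Ls$. Clearly $|B_-|<B_+$. Since $B_++B_-=\alpha(1-s^2)/2$, condition (5) says exactly that $|B_0|<B_++B_-$. Hence both roots of $B_+X^2-B_0X+B_-$ lie in the open unit disc, and $Z_\ell$ decays geometrically as $\ell$ decreases.

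Let $R=|z_1|+|z_r|$. The equations of levels $r$ and $r-1$ give $|z_{r-1}|+|z_{r-2}|=O(R)$. Therefore $|z_2|+|z_3|=o(q^{-r})R$. The equation of level $2$ gives $D_1^+=o(q^{-r})R$. The equation of level $1$ gives

$$|z_1|=O\big(|D_1^+|+|z_2|+R/n_1\big)=o(q^{-r})R,$$

because $n_1\ge q^{2r-4}$.

If $z_r=0$, it follows that $R=0$ and that the whole solution vanishes. So $z_r\ne0$. Since $W_r/W_1=\Theta(q^{-2r})$, equation (8) gives $|t_1|=\Omega(q^{-r})|z_r|$. Thus the required value $T_*=-(D_1^++\alpha z_1)/t_1$ is $o(1)$. □

We fix such an $r$, large enough that both expressions in (8) are nonzero at $z_1=z_r=1$.

Call an assignment of even admissible barriers to the cell *good* if $(0,0,\bar w\mathbf 1)$ is its only center at $\rho=1$ and the system (6)–(7) is nonsingular. Assigning $\phi_0$ to every block is good. Indeed, dividing all barriers by $\lambda$ only rescales $\rho$, and the uniqueness argument of Section 4 then applies because $|g_i|^2<1\le\alpha$.

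### 5.3 Stability of Networks

Fix a good assignment. A *network* consists of any number of cells, padded to keep $v$ unchanged, with the following modifications.

- Its matrix is $\mathbf A^0+\kappa\mathbf B$, where $\mathbf A^0$ is the direct sum of the cell matrices. The matrix $\mathbf B$ has bounded entries and boundedly many nonzeros in each row and column. Each nonzero joins a $t$-row of one cell to a $u$-column of a different cell.
- The vector $b$ is supported on $u$-columns, and $\|b\|_\infty\le\delta$.
- Block $i$ has barrier $\phi_i+\Psi_i^\delta$. Here $\Psi_i$ comes from a fixed finite set of combinations of bumps and satisfies the hypothesis of Lemma 9.
- The cost is $c_i=gw_i^*e_1$, where $w^*$ is the vector of Lewis weights at $x=0$.

We also allow the nonzero data and the bump coefficients to be rounded, provided that entries, gradients and Hessians change by at most $\epsilon$ and the barriers stay admissible. For small parameters, a network has full column rank and is strictly feasible.

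**Lemma 11 (Linearization).** *Let $(x,\rho)\in\mathcal N_p(\epsilon,\epsilon)$, with multipliers $y$ and weights $w$. Put $z=\log(w/w^*)$, $\zeta=\log\rho$ and $\vartheta=\|(x,y,z,\zeta)\|_\infty$. Uniformly over networks:*

1. *$\vartheta\to0$ as $\kappa,\delta,\epsilon,\zeta\to0$.*
2. *For small parameters, every cell satisfies (6)–(7) with $\beta=b-\kappa\mathbf B^\top x$ and $\Delta_{ia}=\partial_a^2\Psi_i^\delta(x_i)$, up to errors $O(\vartheta^2+\kappa^2\vartheta+\epsilon)$ and an additional term $\kappa\mathbf B_iy$ in (6).*

*Proof.* In operator norm, the projection onto the column space of $\mathbf A^0+\kappa\mathbf B$ is

$$\mathbf P^0+\kappa\mathbf P^1+O(\kappa^2). \tag{10}$$

Here $\mathbf P^0=\mathbf A^0\mathbf A^{0\top}$, and $\mathbf P^1$ is $(\mathbf I-\mathbf P^0)\mathbf B\mathbf A^{0\top}$ plus its transpose. The matrix $\mathbf P^0$ has no entries between different cells, while $\mathbf P^1$ has no entries within a cell. So $\bar w\mathbf 1$ satisfies (W) at $x=0$ with tolerance $O(\kappa^2)$. By Lemma 6, $w_i^*=\bar w+O(\kappa^2)$. Hence (10) also holds for the projection $\mathbf P$ weighted by $w^*$.

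**Point 1.** All weights lie in $[v/2,6]$. Put $\pi_i=(\mathbf A_iy-c_i/\rho)/w_i$. The ellipse contains the unit disc, so (S2) and (S3) give

$$\langle\pi_i,x_i\rangle\ge|\pi_i|-2\nu.$$

Let $Y=\|y\|_\infty$. Multiply this inequality by $w_i$, and sum over a cell in which $Y$ is attained. By feasibility, the left side is $O(1+(\kappa+\delta+\epsilon)Y)$. By orthonormality, the right side is at least $Y-O(1+(\kappa+\epsilon)Y)$. Therefore $Y=O(1)$. By (S3), all $x_i$ then lie in a fixed compact subset of the open ellipse.

Suppose Point 1 fails along a sequence of networks. Select an offending cell from each, and pass to a convergent subsequence of its variables. The matrix $\sum_j\mathbf G_j$ is uniformly positive definite, and it is within $O(\kappa+\epsilon)$ of a direct sum over cells. So the limit is an exact center of one isolated cell, different from $(0,0,\bar w\mathbf 1)$. This contradicts goodness.

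**Point 2.** Uniformly in $\delta$, we have $\nabla\Psi_i^\delta(x)=O(|x|^2)$ and $\nabla^2\Psi_i^\delta(x)=O(|x|)$. Taylor expansion of (C) gives (6).

For (W), put $\mathbf D_i=-\alpha z_i\mathbf I-\nabla^3\phi_i(0)[x_i]-\nabla^2\Psi_i^\delta(x_i)$, so that $\|\mathbf D\|_{\rm op}=O(\vartheta)$. Expanding the inverse of $\sum_j\mathbf G_j$ in operator norm gives

$$w_i^*z_i=\operatorname{tr}(\mathbf D_i\mathbf P_{ii})-\operatorname{tr}\big((\mathbf{PDP})_{ii}\big)+O(\vartheta^2+\epsilon).$$

Insert (10). The terms linear in $\kappa$ vanish, because $\mathbf P^1$ has no entries within a cell. The matrix $\mathbf P^0$ joins only rows in the same column, so the off-diagonal entries of $\mathbf D_i$ drop out. By evenness of $\phi_i$, the diagonal entries are $D_{ia}$. This gives (7). Rounding contributes $O(\epsilon)$ to each equation. □

### 5.4 A Good Cell with Large Gain

For a good assignment, the *gain* $\Gamma_{ia}$ is the value of $t_i$ in (6)–(7) when the only nonzero input is $\Delta_{ia}=1$. Let $\Gamma_i'$ be its value when the only nonzero input is $\zeta=1$.

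**Lemma 12.** *Suppose $C_0|\mu|<2-\|\nabla^3\phi_i(0)\|$ and $C_0|\mu\Gamma_{ia}|\le1/2$. For all small $\delta$, adding $\mu\psi_a^\delta$ to $\phi_i$ keeps the assignment good.*

*Proof.* A homogeneous solution for the new jets solves the old system with $\Delta_{ia}=\mu t_i$. Then $t_i=\mu\Gamma_{ia}t_i$, so $t_i=0$ and the solution vanishes.

Now take a center of the modified cell. Apply Lemma 11 with one cell, $b=0$ and $\kappa=\epsilon=\zeta=0$. It gives $u=O(\vartheta^2)$. The Hessian of $\psi_a^\delta$ is Lipschitz uniformly in $\delta$, so

$$\Delta_{ia}=\mu\delta\,h(t_i/\delta)+O(\vartheta^2),$$

and the other entry of $\Delta_i$ is $O(\vartheta^2)$. Hence $|t_i|\le|t_i|/2+O(\vartheta^2)$. All inputs are therefore $O(\vartheta^2)$, and nonsingularity gives $\vartheta=O(\vartheta^2)$, with a constant independent of $\delta$. Since $\vartheta\to0$ as $\delta\to0$, we get $\vartheta=0$ for small $\delta$. □

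**Lemma 13.** *There are a good assignment, a block $o$ and a row $a$ such that*

$$\|\nabla^3\phi_o(0)\|+2C_0/|\Gamma_{oa}|<2\qquad\text{and}\qquad\Gamma_o'\ne0.$$

*Proof.* Choose $\gamma_0>0$ so that the jet of $\phi_0$ and all jets in Lemma 10 have norm at most $2-3\gamma_0$. Put $\Gamma_0=2C_0/\gamma_0$. Join the two families of jets by a staircase that changes one entry of one block at a time. Make it fine enough that all norms stay at most $2-2\gamma_0$ and all steps are at most $\min\{\gamma_0/C_0,\ 1/(2C_0\Gamma_0)\}$.

Start from the assignment $\phi_0$. As long as the next entry to be changed has gain at most $\Gamma_0$ in absolute value, Lemma 12 performs the step and keeps the assignment good. The end of the staircase is singular, so we cannot reach it. We therefore meet a good assignment with some $|\Gamma_{oa}|>\Gamma_0$. This gives the first inequality.

That inequality is an open condition on the jets. By Lemma 12, all nearby families of jets are realized by good assignments. It remains to show that $\Gamma_o'$, a rational function of the jets, is not identically zero.

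When all jets vanish, Lemma 8 with $\mathbf E=0$ shows that (7) forces $z=0$. The system is then nonsingular. With $\zeta=1$, we get $t_i=g$ on the interior levels, and the values (8) with $z_1=z_r=1$ on levels $1$ and $r$. None of these is zero. □

### 5.5 Proof of the Main Theorem

*Proof of Theorem 2.* Take the assignment of Lemma 13, and write $\Gamma=\Gamma_{oa}$ and $\Gamma'=\Gamma'_o$. Let $\kappa$ be a small rational constant, and put $\delta=\kappa^2$ and $\epsilon=\kappa^4$.

**Construction.** Use one cell for each node of the circuit. In each cell, modify only block $o$, with

$$\Psi_o=\Gamma^{-1}(\psi_a+\tilde\psi_a).$$

The resulting barrier is admissible by Lemmas 9 and 13. The signal of node $i$ is $X_i=t_o/\delta$, taken in cell $i$. Define

$$\mathcal L_i(X)=\begin{cases}\theta-X_j&\text{for }\mathrm{NOT}_\theta(j),\\-1-X_j-X_k&\text{for }\mathrm{NOR}(j,k),\\0&\text{for the source.}\end{cases}$$

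In cell $i$, replace the right-hand side of the constraint in column $k(o,2)$ by $\kappa\delta\mathcal L_i(X)/A_{o2}$. The linear terms define $\mathbf B$, and the constant terms define $b$. This is a network.

The iteration in Lemma 6 computes $w^*$ to any constant accuracy in polynomial time. After rounding, the data have $O(1)$ bits per entry and the barriers come from a fixed finite list.

**Analysis.** Consider a point of $\mathcal N_p(\epsilon,\epsilon)$ at which $\hat\zeta:=\Gamma'\zeta/(\kappa\delta)$ lies in $[-\frac1{100},\frac1{100}]$. We have $\Delta=O(\delta)$ and $\beta=O(\kappa(\vartheta+\delta))$. Lemma 11 and nonsingularity give

$$\vartheta=O(\delta+\kappa\vartheta+\vartheta^2).$$

Since $\vartheta\to0$ as $\kappa\to0$, it follows that $\vartheta=O(\delta)$. The errors in Lemma 11 are therefore $O(\kappa^2\delta)$.

The $u$-part of the system now gives, in cell $i$,

$$u_o/\delta=\kappa\mathcal L_i(X)+O(\kappa^2).$$

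It also shows that the multipliers of all $u$-columns are $O(\kappa\delta)$. Thus the backward terms $\kappa\mathbf By$ are $O(\kappa^2\delta)$ as well.

By (4) and the definition of the gains, $X_i-h(X_i)=O(\kappa)$. The function $t-h(t)$ is odd and continuous. It vanishes on $[-1,1]$, is positive for $t>1$, and equals $t$ for large $t$. So $|X_i|\le1.01$ when $\kappa$ is small. The exact case of (4) now applies, and gives

$$X_i-h(X_i)=\kappa\big(\mathcal L_i(X)+\hat\zeta\big)+O(\kappa^2).$$

For small $\kappa$, node $i$ is therefore high if $\mathcal L_i(X)+\hat\zeta\ge\frac1{100}$, and low if $\mathcal L_i(X)+\hat\zeta\le-\frac1{100}$.

Whenever a gate prescribes an output, $\mathcal L_i(X)$ has the corresponding sign and absolute value at least $1/4$. So all gates are satisfied. The source is high at $\hat\zeta=\frac1{100}$ and low at $\hat\zeta=-\frac1{100}$. Every curve from $\rho=2$ to $\rho=1/2$ has a subcurve that crosses this range while staying inside it. Lemma 7 completes the proof. □

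**Corollary 14.** *Fix $\nu>1$, and take the instances of Theorem 2(a) for $p=1$. There is a constant $\eta>0$ such that every sequence of interior points from $\rho=2$ to $\rho=1/2$ with the following properties has $2^{\Omega(d)}$ terms.*

- *Each point satisfies (C) and (W) with tolerance $\eta$, for some exponent in $[1-\eta,1]$.*
- *Each point satisfies $\|\mathbf A^\top x-b\|_{\mathbf H^{-1}}\le\eta$, where $\mathbf H=\sum_iw_i^{-1}\mathbf A_i^\top\nabla^2\phi_i(x_i)^{-1}\mathbf A_i$.*
- *Consecutive points differ by at most $\eta$ in every block's local norm and in $\log\rho$.*

*Proof.* The weights lie between positive constants. By Lemma 6, (W) therefore holds for $p=1$ with tolerance $O(\eta)$. Subtract $w_i^{-1}\nabla^2\phi_i^{-1}\mathbf A_i\mathbf H^{-1}(\mathbf A^\top x-b)$ from each $x_i$. This restores feasibility and moves block $i$ by at most $\eta\sqrt{\sigma_i/w_i}=O(\eta)$. By Point 3 of Lemma 6, the segments joining the corrected points lie in $\mathcal N_1(O(\eta),O(\eta))$. □

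In [ZW26], the centrality tolerance, feasibility tolerance, step size, smoothing radius and $1-p$ are all $O(1/\log m)$. By (S1) and Lemma 6, the smoothing adds only $O(1/\log m)$ to the tolerance in (W). So Corollary 14 covers every sequence that maintains their invariants, once $m$ is large.

## 6 Logarithmic Barriers on Cubes

*Proof of Theorem 4.* The notation of Section 5 is no longer in force. Set

$$\Lambda=32Q,\quad h=\frac1{8Q\Lambda},\quad U=2^{20},\quad G=\frac{120Q\Lambda U^2}{h},\quad k=2^{16}Q^2G^2,\quad R=200Q\Lambda G.$$

**Construction.** Every coordinate lies in $[0,R]$ and has cost $1$ and barrier $-\log x-\log(R-x)$. Node $i$ has two blocks.

- A large block, of weight $w_i$, contains coordinates $u_i$ and $r_i$ and two *wires* of $k$ coordinates each.
- A scalar block, of weight $w_i'$, contains a coordinate $z_i$.

Each gate fed by $i$ receives its own wire. Let $S_i$ be the sum, over the wires entering node $i$, of the mean of the wire's coordinates. The constraint of node $i$ is

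$$z_i-u_i=G(S_i-\theta_i),$$

with a threshold $\theta_i\in[h/U^2,1]$ chosen below. The coordinates $r_i$ and the unused wires have zero rows. Add scalar padding blocks until $v=h^2/U^2$. The instance is strictly feasible: take the wires and $z_i$ small and solve for $u_i$. Define the signals by $X_i=1+\log_U(r_i/h)$.

**Size of the coordinates.** Take a point of $\mathcal N_1(1/4,\log Q)$ with $\rho\in[1/\Lambda,\Lambda]$. Each block meets at most three columns, so every weight is at most $4Q$. Let $x$ be a coordinate in a block of weight $w$, and let $s$ be its entry in $c-\rho\mathbf Ay$. Condition (C) implies

$$xs\le2\rho w,\qquad\text{and}\qquad xs\ge\rho w/2\ \text{ if }x\le R/6. \tag{11}$$

With $Y_i=\rho y_i$, the slacks of $z_i$, $u_i$ and the entering wire coordinates are $1-Y_i$, $1+Y_i$ and $1+GY_i/k$.

If $Y_i\ge0$, then $u_i$ and the entering wire coordinates are at most $8Q\Lambda$. If $Y_i\le0$, then $z_i\le8Q\Lambda$. In both cases the constraint gives $u_i,z_i\le R/6$. By (11), both their slacks are positive, so $|Y_i|<1$.

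It follows that $r_j$ and every wire coordinate of node $j$ lie in $[\rho w_j/4,\ 4\rho w_j]$. In particular, each wire mean is within a factor $16$ of $r_j$.

**Wires carry little leverage.** Each row has at most one nonzero entry $a$. Its leverage is its share, within its column, of the *conductance* $a^2/(w\phi''(x))$. Here $x^2/2\le1/\phi''(x)\le x^2$.

By (11), $u_i\ge\rho w_i/4$, so its conductance is at least $\rho^2w_i/32$. By (W), its share is at most $Qw_i$. The total conductance of column $i$ is therefore at least $\rho^2/(32Q)$. A wire from node $j$ has conductance at most $16G^2\rho^2w_j/k$, so its share is at most $w_j/(100Q)\le0.04$.

**Each node is a comparator.** Suppose $S_i\ge2\theta_i$. Then $z_i\ge60Q\Lambda$, so (11) gives $Y_i>0$ and $u_i\le2\rho w_i$. The conductance of $u_i$ is at most $4\Lambda^2w_i$, and that of $z_i$ is at least $450Q\Lambda^2$. Thus $u_i$ has share at most $w_i/(100Q)$. Counting the two outgoing wires, (W) gives

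$$w_i\le Q\Big(\frac{3w_i}{100Q}+v\Big).$$

So $w_i\le2Qv$ and $r_i\le h/U^2$. Node $i$ is low.

Suppose $S_i\le\theta_i/2$. Then $u_i\ge60Q\Lambda$, and the symmetric argument bounds the share of $z_i$ by $w_i'/(100Q)\le0.04$. Hence $u_i$ has share at least $1/2$. So $w_i\ge1/(2Q)$ and $r_i\ge h$. Node $i$ is high.

**Gates.** Take $\theta_i=hU^{\theta-1}$ for $\mathrm{NOT}_\theta$, and $\theta_i=h/U$ for NOR. Since $U^{1/4}=32$ and wire means are within a factor $16$ of $r_j$, all gates are satisfied.

For the source, add an auxiliary node with no inputs and threshold $1$. Its weight lies in $[1/(2Q),4Q]$. Feed it to the source, also with threshold $1$. The source then has $S\in[\rho/(8Q),16Q\rho]$, so it is low at $\rho=\Lambda$ and high at $\rho=1/\Lambda$. Lemma 7 applies. □

## 7 General Weight Rules

*Proof of Theorem 5.* Put $H=\sum_jq_j/W_j$. The overestimate condition says $W_j\ge\sqrt{q_j/H}$. Substituting this into $H$ gives $\sqrt H\le\sum_j\sqrt{q_j}$, and hence

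$$W_i\ge\frac{\sqrt{q_i}}{\sum_j\sqrt{q_j}}. \tag{12}$$

Relabel the blocks so that $W_1(1,\dots,1)\le m^{\beta-1}$, and define $F(s)=\log W_1(e^{2s},1,\dots,1)$. Then

$$F(s)-F(0)\ge(1-\beta)\log m-\log2\qquad\text{for all }s\ge\log m. \tag{13}$$

Choose $1/(1-\beta)<L<g<\sqrt\nu$. By Section 5.1, with $\alpha=1$, there is an even admissible barrier $\phi$ with jet $(2L/g,-2L/g)$. Where $\partial_t\phi(t,0)<0$, define

$$P(t)=\log\frac{g}{-\partial_t\phi(t,0)}=\frac tg+O(t^2),\qquad \Delta(t)=-\frac12\log\partial_u^2\phi(t,0)=\frac{Lt}g+O(t^2).$$

Fix a small $t_1>0$, independent of $m$, with $0<P(t_1)<(1-\beta)\Delta(t_1)$. Cover $[0,\log m]$ by consecutive intervals of length $\Delta(t_1)$. By (13), for large $m$ there is an $s$ such that

$$F(s+\Delta(t_1))-F(s)>P(t_1).$$

Give block $1$ the barrier $\phi$, the matrix $\mathbf A_1=(0,e^s)^\top$, and the cost $c_1=ge^{F(s)}e_1$. Give every other block the barrier $-\log(1-|x|^2/2)$, the matrix $(0,1)^\top$, and zero cost. Set $b=0$.

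For any weights, the unconstrained minimizer has $x_1=(t,0)$ and $x_i=0$ for $i>1$. It is feasible, so every center has this form and satisfies

$$\log\rho=P(t)-F(s+\Delta(t))+F(s). \tag{14}$$

Thus $t=0$ forces $\rho=1$, while $t=t_1$ forces $\rho<1$.

For $t\ge0$, the right side of (14) is bounded below, since $P\ge0$ and $F\le\beta\log m$. For $t\le t_1$, it is bounded above by (12). Indeed, at distance $r$ from the left endpoint of the ellipse, $P=\log r+O(1)$ and $\Delta=\frac12\log r+O(1)$.

So centers with large $\rho_+$ have $t>t_1$, and centers with small $\rho_-$ have $t<0$. A continuous curve between them passes through $t=t_1$ and later through $t=0$. Between these two points, $\rho$ increases. □
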